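# HOW SELECTIVE CAN IMMODESTY BE?

Claude

*Autonomous unpublished manuscript*

> Call an inductive method *steadily immodest* if, on every sample, it expects its estimates of the frequencies of kinds to be at least as accurate as any rival's. Consider exchangeable methods with full support, in an infinite universe with at least three kinds, and measures of error that are convex in the estimate (in suitable coordinates) and meet a weak differentiability condition. Under one explicit measure, the steadily immodest methods are exactly the Dirichlet methods; those that treat the kinds alike are thus exactly Carnap's lambda-methods. No measure can be more selective and still admit a lambda-method with rational $\lambda$. No analytic measure can be more selective and admit any lambda-method. Yet for almost every $\lambda$ there is a measure that admits only $\mathbf C_\lambda$ and its conditionalizations. With two kinds, the same results hold among methods with smooth positive densities.

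Imagine that you must settle on a way of learning from experience, and that you ask each candidate which of the candidates it expects to be most accurate. One that names a rival has disqualified itself, since you cannot follow it without abandoning it. Lewis [7] called the candidates that name themselves *immodest*, and he asked how far the demand for immodesty narrows your choice.

His answer lay at one extreme. Among Carnap's λ-methods [3], scored by Carnap's approximation to mean square error, just one is immodest. But the survivor changes with the evidence, and sometimes it is the reckless straight rule. Lewis ended by proposing that the question be reopened with more methods, or with another measure of accuracy.

Spielman [10] reached the other extreme. If you stop counting errors on samples that your evidence has ruled out, every λ-method is immodest on any evidence; see also Lewis's reply [8]. This is an instance of a general fact. Any probability distribution expects its own mean to have the least squared error. The same is true of all the measures now called Bregman divergences and, under regularity conditions, essentially of no others (Savage [9]; Banerjee, Guo, and Wang [1]). Later writers, such as Joyce [6], have mostly used immodesty as a test for measures of accuracy rather than for methods.

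So we have a test that is selective but unstable, and a test that is stable but selects nothing. Could there be a measure of accuracy under which some reasonable method stays immodest whatever you observe, while few others do? How few could they be? I shall keep Spielman's repair, widen both the class of methods and the class of measures, and give matching upper and lower bounds.

The nearest results I know are characterizations of conjugate priors by the form of their estimates. These include Johnson's characterization of the Dirichlet methods (see Zabell [11]) and Costantini's [4], which I shall use. They also include the theorem of Diaconis and Ylvisaker [5] on linear posterior means, and that of Barnes, Dytso, Liu, and Poor [2] on linear posterior medians under Gaussian noise. Here no form will be prescribed for the estimates.

Let there be infinitely many things, each belonging to one of $k\ge2$ kinds. Let $\Delta$ be the simplex of vectors $\theta$ of possible limiting relative frequencies, and let $\Delta^\circ$ consist of those with no zero entry. Assume you have adopted two conditions of adequacy. Your method is to be exchangeable, so that by de Finetti's theorem it is given by a prior $\mu$ on $\Delta$. And $\mu$ is to have full support: no open range of frequencies is dismissed in advance. By a *method* I shall mean such a prior. A method is *symmetric* if it is unchanged by permuting the kinds.

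Your evidence describes a sample, possibly empty, with counts $n=(n_1,\dots,n_k)\in\mathbb N^k$. Write $|n|$ for $\sum n_i$ and $\theta^n$ for $\prod\theta_i^{n_i}$. Let $u_i$ be the $i$th unit vector and $\mathbf 1$ the vector of ones. We define

$$\text{(D1)}\quad P(n)=\int\theta^n\,d\mu,\qquad d\mu_n=\frac{\theta^n\,d\mu}{P(n)},\qquad q_i(n)=\int\theta_i\,d\mu_n=\frac{P(n+u_i)}{P(n)}.$$

The *conditionalization* $\mu_n$ is again a method. The vector $q(n)\in\Delta^\circ$ is your mean estimate of the frequencies, and it also gives your degrees of belief about the kind of the next thing. If $w\in\mathbb N^k$ is not zero, $\theta^w$ has its only maximum at $w/|w|$. Full support therefore yields

$$\mu_{n+rw}\ \text{ converges to the point mass at } w/|w| \text{ as } r\to\infty. \tag{1}$$

For a vector $\alpha$ with positive entries, the *Dirichlet method* $\mathbf D_\alpha$ has density proportional to $\prod\theta_i^{\alpha_i-1}$. Its mean is $\alpha/|\alpha|$, and its conditionalization on $n$ is $\mathbf D_{\alpha+n}$. The symmetric Dirichlet methods are the λ-methods $\mathbf C_\lambda=\mathbf D_{(\lambda/k)\mathbf 1}$, where $0<\lambda<\infty$.

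Next you need to say how bad it is to estimate $q$ when the truth is $\theta$.

(D2) An *error-measure* is a continuous function $L(\theta,q)\ge0$ on $\Delta\times\Delta^\circ$, unchanged by permuting the kinds, such that (a) $L(\theta,q)=0$ iff $q=\theta$; (b) $L$ is convex in $q$, in some smooth system of coordinates on $\Delta^\circ$ that does not depend on $\theta$; and (c) at each $q$, the gradient $\psi(\theta,q)$ of $L$ with respect to $q$ exists for almost every $\theta$. It is *analytic* iff it is real-analytic on $\Delta^\circ\times\Delta^\circ$.

Absolute error qualifies. So do squared error, all higher powers, and logarithmic error.

(D3) The method $\mu$ is *immodest* on $n$, under $L$, iff $q(n)$ minimizes $\int L(\theta,q)\,d\mu_n$ over $q\in\Delta^\circ$. It is *steadily immodest* iff it is immodest on every $n$.

This is Lewis's definition with all methods as rivals, for every point of $\Delta^\circ$ is some Dirichlet method's estimate on $n$. You might prefer to score the estimates that will be made when the sample has grown to some size $t\ge|n|$. The estimated error is then an average of the integrals in (D3) over extensions of your sample, so a steadily immodest method passes that test too, for every $t$.

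By convexity and continuity, $L$ is locally Lipschitz in $q$, uniformly in $\theta$. We may therefore differentiate under the integral, provided either that $\mu$ has a density or that $\psi$ exists everywhere. In these cases, the only ones we shall need, $\mu$ is immodest on $n$ iff

$$\int\psi(\theta,q(n))\,d\mu_n=0. \tag{2}$$

It makes no difference to (2) in which coordinates the gradient is taken.

We can now put our question exactly. Suppose $\mathbf C_\lambda$ is to be steadily immodest. Which other methods must be steadily immodest along with it? If $\lambda$ is rational, the answer is: all the Dirichlet methods, and no others. For almost every other $\lambda$, the answer is: only its own conditionalizations. When $k=2$, I claim these answers only among *smooth* methods, those with a density that is positive and three times continuously differentiable on $\Delta^\circ$.

We begin by constructing an error-measure that admits just the Dirichlet methods. Suppose first that $k\ge3$. Put

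$$\pi_i(\theta)=\prod_{j\ne i}\theta_j,\qquad \Pi(\theta)=\sum_i\pi_i(\theta),\qquad q_i^*=\frac{1/q_i}{\sum_j 1/q_j},$$

and define, omitting any term whose coefficient is zero,

$$\text{(D4)}\quad L_0(\theta,q)=\sum_i\theta_i\log\frac{\theta_i}{q_i}+\sum_i\pi_i(\theta)\log\frac{\pi_i(\theta)}{\Pi(\theta)\,q_i^*}.$$

The first sum is the usual logarithmic error about the kind of the next thing. To understand the second, suppose the next $k-1$ things all differ in kind, and ask which kind is missing. The chance that it is kind $i$ is $\pi_i/\Pi$; if your estimate were correct, the chance would be $q_i^*$. The second sum is the logarithmic error on this question, weighted in proportion to the chance that the question arises.

Both sums are continuous and non-negative, and the first vanishes only when $q=\theta$. Let $H$ be the space of vectors with sum zero, and let $\Lambda(\eta)=\log\sum e^{\eta_i}$. Each $q\in\Delta^\circ$ has unique *logarithmic coordinates* $\eta\in H$, with $q_i=e^{\eta_i-\Lambda(\eta)}$. Apart from terms free of $q$, the measure $L_0$ is

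$$\Lambda(\eta)-\theta\cdot\eta+\Pi\,\Lambda(-\eta)+\pi\cdot\eta .$$

Its Hessian is at least that of $\Lambda$, which is positive definite on $H$. So $L_0$ is an analytic error-measure.

Its gradient is $q-\theta+\pi-\Pi q^*$. Hence (2) says that $\int\pi_i\,d\mu_n$ is proportional to $1/q_i(n)$; that is,

$$P(n+u_i)\,P(n+\mathbf 1-u_i)\ \text{ is the same for all } i. \tag{3}$$

Under $\mathbf D_\alpha$ the mean of $\pi_i$ is proportional to $\prod_{j\ne i}\alpha_j$. Every Dirichlet method is therefore steadily immodest.

Conversely, let a method satisfy (3) for all $n$. Write $O_{ij}(n)=q_i(n)/q_j(n)$ for its odds between two kinds, and put $v_{ij}=\mathbf 1-u_i-u_j$. Rearranging (3), we obtain

$$O_{ij}(n+v_{ij})=O_{ij}(n). \tag{4}$$

The odds between two kinds are unmoved by observing one thing of each remaining kind. We wish to show that they are unmoved by observing any single such thing:

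$$O_{ij}(n+u_l)=O_{ij}(n)\quad\text{for distinct } i,j,l. \tag{5}$$

If $k=3$, this is (4). If $k\ge4$, take distinct $i,j,l,m$ and consider

$$G(n)=\frac{\int\theta_i\theta_l\,d\mu_n\,\int\theta_j\theta_m\,d\mu_n}{\int\theta_j\theta_l\,d\mu_n\,\int\theta_i\theta_m\,d\mu_n}=\frac{O_{ij}(n+u_l)}{O_{ij}(n+u_m)}=\frac{O_{lm}(n+u_i)}{O_{lm}(n+u_j)}.$$

By (4), $G$ is unchanged when we add either $v_{ij}$ or $v_{lm}$ to $n$. So $G(n)=G(n+rw)$ for all $r\in\mathbb N$, where $w=v_{ij}+v_{lm}$. Since $w$ has no zero entry, (1) shows that $G(n+rw)\to1$. Thus $G$ is identically 1.

It follows that $O_{ij}$ depends on the counts of the remaining kinds only through their sum. By (4) again, $O_{ij}(n+r(k-2)u_l)=O_{ij}(n)$, or

$$\int\big(\theta_i-O_{ij}(n)\,\theta_j\big)\,\theta_l^{\,r(k-2)}\,d\mu_n=0\qquad(r=0,1,2,\dots).$$

By Weierstrass's theorem, $\theta_l$ is a uniform limit of polynomials in $\theta_l^{k-2}$. We may therefore replace the power by $\theta_l$ itself, and this gives (5).

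Condition (5) amounts to Costantini's invariance of the relevance quotient [4], which is known to lead to the Dirichlet methods. The argument is short enough to give. By (5), the quotient $q_i(n+u_l)/q_i(n)$ is the same for all $i\ne l$. By (D1), it is symmetric in $i$ and $l$. So it is a single positive number $\gamma(n)$. Since $\theta_l$ has positive variance, $q_l(n+u_l)>q_l(n)$, and hence $\gamma(n)<1$. Putting $\nu(n)=\gamma(n)/(1-\gamma(n))$ and $\alpha(n)=\nu(n)q(n)$, we have

$$q(n+u_l)=\frac{\alpha(n)+u_l}{\nu(n)+1}. \tag{6}$$

Therefore $1/\alpha_j(n)=O_{ij}(n+u_i)-O_{ij}(n)$. Given $l\ne j$, choose $i$ different from both; then (5) shows that $\alpha_j(n+u_l)=\alpha_j(n)$. Comparison with (6) gives $\nu(n+u_l)=\nu(n)+1$, and so $\alpha(n+u_l)=\alpha(n)+u_l$. The method thus has the same estimates as $\mathbf D_{\alpha(0)}$ on every sample. It has the same moments, and it is the same method.

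Two kinds call for a different measure. Identify $\theta$ and $q$ with their first entries, and define

$$\text{(D5)}\quad L_0(\theta,q)=\int_\theta^q(x-\theta)\big(2+W(\theta,x)\big)\,dx,\qquad W(\theta,x)=x(1-x)\,\theta^x(1-\theta)^{1-x}.$$

Since $\theta^x|\log\theta|\le1/(ex)$, we have $|\partial W/\partial x|\le1+1/e$. The second derivative of $L_0$ in $q$ is therefore at least $1-1/e$, and again $L_0$ is an analytic error-measure.

Let $q=q(n)$, and let $E$ be expectation under $\mu_n$. Let $E'$ be expectation under $\mu_n$ reweighted in proportion to

$$Y=(\theta/q)^q\big((1-\theta)/(1-q)\big)^{1-q}.$$

Then (2) says that

$$E'\theta=q. \tag{7}$$

Dirichlet methods satisfy (7), because the reweighting adds to the parameter a vector proportional to it.

Now let a smooth method satisfy (7). Write its density as $b(\theta)/(\theta(1-\theta))$, and put $g=\theta(1-\theta)b'/b$. Fix $x\in(0,1)$, and take samples of size $s\to\infty$ with $n_1=\lfloor sx\rfloor$. Call a quantity *negligible* if it is exponentially small in $s$. For later use, I shall assume only that (7) holds up to a negligible error along each such sequence. By Laplace's method, $q\to x$; the probability outside any fixed neighborhood of $x$ is negligible; and $z=\sqrt s(\theta-q)$ converges, with all its moments, to a centered normal variable of variance $\sigma^2=x(1-x)$.

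Let $\chi$ be a smooth function with compact support in $(0,1)$, equal to 1 near $x$. The derivative of $\chi\,b\,\theta^{n_1}(1-\theta)^{n_2}$ integrates to zero. So does the derivative of the same function multiplied by $Y$. Consequently both

$$n_1-sq+E[\chi g]\qquad\text{and}\qquad n_1+q-(s+1)E'\theta+E'[\chi g]$$

are negligible. Let $R$ be the difference between $\chi g$ and its tangent line at $q$. Subtracting, and using (7), we find that

$$E'R-ER=\operatorname{Cov}(R,Y)/EY$$

is negligible.

But $sR\to g''(x)z^2/2$ and $s(Y-1)\to-z^2/(2\sigma^2)$, locally uniformly in $z$, and both are bounded by a constant times $z^2$. Hence $EY\to1$ and $s^2\operatorname{Cov}(R,Y)\to-g''(x)\sigma^2/2$. It follows that $g''(x)=0$. Since $x$ was arbitrary, $g=\alpha_1(1-\theta)-\alpha_2\theta$ for some constants, and $b$ is proportional to $\theta^{\alpha_1}(1-\theta)^{\alpha_2}$. Integrability makes the constants positive. We have proved our first result.

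> *Theorem 1*: Let $k\ge3$; or let $k=2$ and consider only smooth methods. Under the analytic error-measure $L_0$, a method is steadily immodest iff it is a Dirichlet method. In particular, a symmetric method is steadily immodest iff it is a λ-method.

Lewis relied on Carnap's conditions of adequacy to bring you as far as the λ-methods. We now see that immodesty, with a suitable measure, can take over the work of the most contested of those conditions: that your estimate for a kind should depend only on its own count and the size of the sample. You might hope that a cleverer measure would take you the rest of the way, say to Laplace's rule, $\lambda=k$. None will.

To see why, let $L$ be any error-measure, and for $q\in\Delta^\circ$ and $\nu>0$ put

$$\Psi(q,\nu)=\int\psi(\theta,q)\,d\mathbf D_{\nu q}.$$

The gradient of a convex function is continuous on the set where it exists, and $\psi$ is bounded for $q$ in any compact set. The Dirichlet densities vary continuously in the $L^1$ norm. So $\Psi$ is continuous. Write $a=\lambda/k$. By (2), $\mathbf C_\lambda$ is steadily immodest iff

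$$\Psi(p/|p|,\,|p|)=0\quad\text{for all } p\in a\mathbf 1+\mathbb N^k. \tag{8}$$

All Dirichlet methods are steadily immodest iff $\Psi$ vanishes identically.

Suppose that (8) holds and that $\lambda$ is rational. Choose a positive integer $d$ such that $da$ is an integer. Fix $p\in a\mathbf 1+\mathbb N^k$, and put $q=p/|p|$. The points $p+rdp$, for $r\in\mathbb N$, all belong to $a\mathbf 1+\mathbb N^k$, and they all give the same estimate $q$. With $y=\theta^{dp}$, condition (8) gives

$$\int\psi(\theta,q)\,y^r\,d\mathbf D_p=0\qquad(r=0,1,2,\dots).$$

A signed measure on $[0,1]$ whose moments all vanish is zero. Hence $\psi(\theta,q)$ has conditional expectation zero, under $\mathbf D_p$, given $y$. But the density of $\mathbf D_{\nu q}$ with respect to $\mathbf D_p$ is a constant times a power of $y$. So $\Psi(q,\nu)=0$ for every $\nu>0$. These points $q$ are dense in $\Delta^\circ$, and therefore $\Psi$ vanishes identically.

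Suppose instead that (8) holds, that $\lambda$ is arbitrary, and that $L$ is analytic. Expand $\psi(\theta,q)$ about $\theta=q$, with remainder $O(\|\theta-q\|^{2j})$. Under $\mathbf D_{\nu q}$ the remainder has expectation $O(\nu^{-j})$, and each moment has an expansion in powers of $1/\nu$ with coefficients polynomial in $q$. So $\Psi$ has an asymptotic expansion $\sum_jc_j(q)\nu^{-j}$, locally uniform in $q$, with continuous coefficients. Every $q$ is a limit of points $p/|p|$ from (8) with $|p|\to\infty$. If $c_0,\dots,c_{j-1}$ vanish identically, we may multiply (8) by $|p|^j$ and pass to the limit, and so $c_j$ vanishes too. Thus $\Psi(q,\nu)$ decreases faster than every power of $\nu$.

To go further, give $\theta$ logarithmic coordinates $\eta$, and put

$$K(q,\theta)=\sum_iq_i\log\frac{q_i}{\theta_i}=\Lambda(\eta)-q\cdot\eta+\sum_iq_i\log q_i. \tag{9}$$

In these coordinates $\mathbf D_{\nu q}$ has density $e^{-\nu K}/Z(q,\nu)$ on $H$, where the normalizing constant $Z$ decreases with $\nu$. The function $K$ is analytic in $\eta$, with positive definite Hessian, and it has its minimum 0 at $\theta=q$. Take polar coordinates $(\rho,\omega)$ about that minimum, allowing $\rho$ to be negative. The quantity $x=\rho\sqrt{K/\rho^2}$ is analytic, has positive derivative in $\rho$, and takes all real values. So $\rho$ is an analytic function of $(q,\omega,x)$, and

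$$Z(q,\nu)\,\Psi(q,\nu)=\int_0^\infty e^{-\nu x^2}J(x)\,dx,\qquad J(x)=\int\psi\,\rho^{k-2}\,\frac{\partial\rho}{\partial x}\,d\omega .$$

The last integral is over the unit sphere of $H$, so $J$ is analytic on the real line. If some component of $J$ had a first non-zero Taylor coefficient at 0, of order $j$, that component of $Z\Psi$ would be asymptotic to a non-zero multiple of $\nu^{-(j+1)/2}$. We have just excluded this. So $J$ vanishes identically, and with it $\Psi$. We have our lower bound.

> *Theorem 2*: Let $k\ge2$, and let $\mathbf C_\lambda$ be steadily immodest under an error-measure $L$. If $\lambda$ is rational, or if $L$ is analytic, then every Dirichlet method is steadily immodest under $L$.

By Theorem 1 the bound is attained in both cases (among smooth methods, if $k=2$). There remains the case of an irrational $\lambda$ and a measure that is not analytic. You might expect a better proof to dispose of this case as well. In fact, for almost every $\lambda$, the conclusion of Theorem 2 fails as badly as it could.

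Let $\lambda$ be irrational and not a Liouville number. With $a=\lambda/k$, this means that there are positive constants $c,\kappa_0$ such that $|A+Ba|\ge c(1+|B|)^{-\kappa_0}$ for all integers $A,B$ not both zero. Almost every positive real qualifies, as does every positive irrational algebraic number. Call a vector *balanced* if its entries are all equal, and let $\Gamma$ be the set of unbalanced members of $a\mathbf 1+\mathbb N^k$.

There are four steps. We show that the points of $\Gamma$ give well separated estimates. We build a function whose Laplace transform vanishes just on $\Gamma$. We use it to add a term to $L_0$ that eliminates the unwanted Dirichlet methods. Finally, we check that the added term lets in no new methods.

First, take distinct $p=a\mathbf 1+n$ and $p'=a\mathbf 1+n'$ in $\Gamma$. We have

$$p_ip_j'-p_jp_i'=(n_in_j'-n_jn_i')+a\big((n_i-n_j)-(n_i'-n_j')\big).$$

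If both integer coefficients vanished for all $i,j$, then $p'$ would be a multiple of $p$ with the same differences between its entries. Since $p$ is unbalanced, that would make $p'=p$. So the lower bound on $|A+Ba|$ applies to one of these expressions.

For $m\ge0$, let $\Gamma_m$ be the finite set of $p\in\Gamma$ with $2^m\le|p|<2^{m+1}$. These sets exhaust $\Gamma$. Dividing by $|p||p'|$, we find a constant $\delta>0$ such that, with $\kappa=\kappa_0+2$, the closed balls of radius $\delta2^{-\kappa m}$ about the points $p/|p|$, for $p\in\Gamma_m$, are disjoint. By rescaling one radial function, put on each ball a smooth bump $\chi_p(q)$, with values in $[0,1]$, that equals 1 exactly at the center.

Second, choose an integer $M>2\kappa$, and for complex $z$ with $\operatorname{Re}z\ge0$ put

$$\beta(z)=\big(4\cdot2^{-z}(1-2^{-z})\big)^M,\qquad B_m(q,z)=\sum_{p\in\Gamma_m}\chi_p(q)\,\beta(z/|p|),\qquad h(q,z)=\prod_{m\ge0}\big(1-B_m(q,z)\big).$$

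Letting $C$ stand for various constants, we have $|\beta(z)|\le C\min(1,|z|^M)$. Because the balls are disjoint, the $q$-derivatives of $B_m$ of order $j\le2$ are bounded by

$$C\,2^{j\kappa m}\min\big(1,\ |z|^M2^{-Mm}\big).$$

The sum of these bounds over $m$ is at most $C|z|^M$. For $j=0$ it is also at most $C+C\log(1+|z|)$, so that $\prod(1+|B_m|)\le C(1+|z|)^C$. Thus the partial products of $h$, together with their first two $q$-derivatives, converge locally uniformly and are bounded by a fixed polynomial in $|z|$. For real $z>0$ we have $0<\beta(z)\le1$, with equality only at $z=1$. Since the product converges absolutely, for $\nu>0$ we obtain

$$h(q,\nu)\ge0,\quad\text{with equality iff }\ \nu q\in\Gamma. \tag{10}$$

Let $f_0(y)$ be a smooth non-negative function, not identically zero, supported in $[1,2]$. Let $F(z)=\int f_0(y)e^{-zy}\,dy$. Each partial product of $h$ is a finite combination of exponentials $e^{-\tau z}$, with $0\le\tau\le\sum_m2M2^{-m}=4M$. Multiplied by $F$, it is therefore the Laplace transform of a real combination of translates of $f_0$, supported in $[1,2+4M]$.

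On the imaginary axis, $F$ decreases faster than every power. By Fourier inversion and dominated convergence, these combinations converge, with two derivatives in $(q,y)$, to a twice continuously differentiable function $f(q,y)$. It vanishes unless $1\le y\le2+4M$, it is unchanged by permuting the kinds, and

$$\int f(q,y)\,e^{-\nu y}\,dy=F(\nu)\,h(q,\nu). \tag{11}$$

Third, let $V(q,y)$ be the volume of the set of $\eta\in H$ at which $K\le y$. Our polar coordinates show that $V$ is smooth and positive for $y>0$. Put $X(q)=q-\mathbf 1/k$, and define

$$\phi(\theta,q)=X(q)\cdot(q-\theta)\ \frac{f(q,K)}{V(q,K)},\qquad K=K(q,\theta),$$

with $\phi=0$ when $\theta=q$ or when $\theta$ is on the boundary of $\Delta$. This function vanishes near $\theta=q$ and, locally uniformly in $q$, near that boundary. It is therefore twice continuously differentiable on $\Delta\times\Delta^\circ$.

If $k\ge3$, let $U$ be the set of $q\in\Delta^\circ$ with all entries less than $3/4$. If $k=2$, let $U=\Delta^\circ$. Our measure is

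$$\text{(D6)}\quad L_\lambda(\theta,q)=L_0(\theta,q)+\varepsilon(q)\,\phi(\theta,q).$$

Here $\varepsilon$ is a non-negative symmetric function, positive exactly on $U$, which we obtain as follows. Take smooth non-negative symmetric functions $\zeta_1,\zeta_2,\dots$, compactly supported in $U$, at least one of which is positive at each point of $U$. In the coordinates in which we showed $L_0$ to be convex, its Hessian is bounded below by a positive continuous function of $q$ alone. Choose $\varepsilon_r>0$ so small that the norm of the Hessian of $\varepsilon_r\zeta_r\phi$ is everywhere at most $2^{-r-1}$ times that bound, and so small that $\varepsilon=\sum\varepsilon_r\zeta_r$ converges with two derivatives.

Then $L_\lambda$ is strictly convex in those coordinates. It agrees with $L_0$ when $q$ is near an interior $\theta$, and for all $q$ when $\theta$ is on the boundary. So it is non-negative and vanishes just when $q=\theta$. It is an error-measure.

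Let us calculate its $\Psi$. Fix $\nu$, and put

$$\Omega(q,\eta)=\int_K^\infty \frac{f(q,y)}{V(q,y)}\,e^{-\nu y}\,dy .$$

This has compact support in $\eta$. By (9), $\nabla_\eta K=\theta-q$, and so $\phi\,e^{-\nu K}=X\cdot\nabla_\eta\Omega$. Hence $\int\phi\,e^{-\nu K}d\eta=0$ for every $q$. Differentiate this identity with respect to $q$ in a direction $\xi\in H$. The derivative of $K$ is $-\xi\cdot\eta$ plus a term free of $\eta$. Integrating by parts, we obtain

$$\int(\partial_\xi\phi)\,e^{-\nu K}d\eta=-\nu\int(\xi\cdot\eta)\,X\cdot\nabla_\eta\Omega\;d\eta=\nu\,(\xi\cdot X)\int\Omega\,d\eta .$$

By Fubini's theorem and the definition of $V$, the last integral is the left side of (11). The derivative of $\varepsilon$ contributes nothing to $\Psi$, since $\phi$ has mean zero. Nor does $L_0$, by Theorem 1. So

$$\Psi(q,\nu)=\frac{\nu\,F(\nu)}{Z(q,\nu)}\;\varepsilon(q)\,h(q,\nu)\,X(q). \tag{12}$$

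By (10), this vanishes just when $q\notin U$, or $q$ is balanced, or $\nu q\in\Gamma$. Therefore $\mathbf D_\alpha$ is steadily immodest whenever $\alpha\in a\mathbf 1+\mathbb N^k$.

Conversely, let $\mathbf D_\alpha$ be steadily immodest, and fix $i$. For large integers $r$, the vector $p=\alpha+r(\mathbf 1-u_i)$ is unbalanced and $p/|p|$ lies in $U$. So $p\in\Gamma$, and $\alpha_i=p_i\in a+\mathbb N$. The surviving Dirichlet methods are thus exactly $\mathbf C_\lambda$ and its conditionalizations.

Fourth, let $\mu$ be any method steadily immodest under $L_\lambda$. Suppose $k\ge3$, and fix $n$ and $l$. By (1), the estimate $q(n+ru_l)$ tends to a vertex of $\Delta$. Near the vertices $L_\lambda$ agrees with $L_0$, so (3) holds at $n+ru_l$ for all large $r$. The difference between the $i$th and $j$th products in (3), at that sample, is

$$\iint(\theta_l\theta_l')^r\;\theta^n\theta'^{\,n}\big(\theta_i\pi_i(\theta')-\theta_j\pi_j(\theta')\big)\,d\mu(\theta)\,d\mu(\theta').$$

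On $[0,1]$, the function $x$ is a uniform limit of combinations of powers $x^r$ with $r$ above any given bound. So the difference vanishes also for $r=1$.

Since $n$ was arbitrary, each $\mu_{u_l}$ satisfies (3) on every sample, and by Theorem 1 it is a Dirichlet method. Every point of $\Delta$ has some positive entry, so $\mu$ gives no weight to the boundary. It is therefore proportional to $\theta_1^{-1}\mu_{u_1}$ and, being finite, is a Dirichlet method itself.

Suppose instead that $k=2$ and $\mu$ is smooth. For $q$ near a given $x\in(0,1)$, the gradient of $\varepsilon\phi$ is bounded, and it vanishes for $\theta$ in a fixed neighborhood of $x$. Along the sequences of samples used for Theorem 1, it therefore disturbs (7) only negligibly. We allowed for that, so again $\mu$ is a Dirichlet method. This finishes the proof.

> *Theorem 3*: Let $k\ge3$; or let $k=2$ and consider only smooth methods. Let $\lambda>0$ be irrational and not a Liouville number. Under the error-measure $L_\lambda$, the steadily immodest methods are exactly $\mathbf C_\lambda$ and its conditionalizations.

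No measure could do better, since by (D3) any conditionalization of a steadily immodest method is steadily immodest. The symmetric survivors are $\mathbf C_\lambda,\mathbf C_{\lambda+k},\mathbf C_{\lambda+2k},\dots$, and each of these is just $\mathbf C_\lambda$ after it has seen equally many things of every kind. The other λ-methods would not be saved by admitting only λ-methods as rivals, as Lewis did. Where (12) is not zero it is a positive multiple of $X(q)$, and increasing the parameter of a λ-method moves its estimate along $-X(q)$. Each excluded λ-method, on some evidence, prefers a slightly more cautious one.

Might mere irrationality suffice in Theorem 3? Not if the gradient is to be locally Lipschitz in $q$, uniformly in $\theta$, as that of $L_\lambda$ is. Fix a closed ball $Q\subset\Delta^\circ$ with rational center $q$ and rational radius, a positive rational $\nu$, and a positive integer $b$. Consider maps $\psi$ from $Q$ to $L^\infty(\Delta;H)$, with bound and Lipschitz constant at most $b$, for which $\|\Psi(q,\nu)\|\ge1/b$. Let $S$ be the set of $\lambda>0$ for which some such map satisfies (8) whenever $p/|p|$ is interior to $Q$.

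By weak-star compactness and the Arzelà–Ascoli theorem, $S$ is closed in $(0,\infty)$. By the argument for Theorem 2, it contains no rational, so it is nowhere dense. There are only countably many such sets $S$. Outside their union, and hence for a comeagre set of $\lambda$, the conclusion of Theorem 2 holds for all error-measures with such gradients. Some arithmetical restriction is therefore needed.

What should you make of these results? Theorem 3 supplies what Lewis's theorem seemed at first to promise. Immodesty selects an essentially unique method; the method learns from experience in a reasonable way; and no evidence ever leads it to recommend a successor. But I do not advise you to trust $\mathbf C_{\sqrt2}$ on that account. The measure was made to fit the method, and Theorem 2 shows that something of the sort was inevitable. No analytic formula for error makes just some of the λ-methods steadily immodest. No error-measure of any kind singles out Laplace's rule, or Jeffreys's rule $\lambda=k/2$.

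Theorem 1 seems to me more encouraging. The measure (D4) contains no parameter and mentions no method. It says only that you care how well your estimate answers two questions: which kind will come next, and which kind will be left out. You may reject it, if you hold that a fair measure must let every coherent method be immodest. But then you have decided in advance that immodesty shall be no guide in choosing among them.

In summary: for exchangeable methods with full support in an infinite universe, and for error-measures in the sense of (D2), steady immodesty can confine you to the Dirichlet methods, and with symmetry to Carnap's continuum. If a rational λ-method is to survive, or if any λ-method is to survive under an analytic measure, it can do no more. For almost every $\lambda$ it can confine you to $\mathbf C_\lambda$, up to conditionalization. With two kinds, I have proved the two confinements only for smooth methods. I do not know whether that restriction can be removed, or exactly which Liouville numbers can be selected.
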